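# Sharp Detection Limits for Discretized Conditional Independence Testing with Proxy Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy of a hidden confounder makes it possible to test for a causal edge. Liu et al. (2024) cut the proxy into $l$ bins and the cause into $l+r$ bins, and examine the residual of a linear equation between probability tables. Their theory lets $l$ grow, but does not say what this costs in power. We determine the cost for the binned problem. Suppose that $r$ is fixed, every bin has probability at least $1/(2l)$, and all canonical correlations between cause and proxy are at least a known $\sigma$. With $n\gtrsim\sigma^{-2}l\log^4 l$ samples, the smallest residual that is detectable in the worst case has order $n^{-1/2}$ for $\sigma>1/\sqrt2$, order $n^{-1/2}\log l/\log\log l$ for $\sigma=1/\sqrt2$, and order $\sigma^{-1}\sqrt{l^{\gamma}/n}$ for $\sigma<1/\sqrt2$. The exponent $\gamma\in(0,1)$ solves

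$$\frac{\sigma}{\sqrt{1-\sigma^2}}=\max_{t>0}\frac{\sinh((1-\gamma)t)}{\cosh t}.$$

The upper and lower bounds match up to constants, uniformly for $\sigma$ bounded away from $1/\sqrt2$. The main step is a sharp tail bound for the coefficient vector of the linear equation.

## 1 Introduction

An association between $X$ and $Y$ may come from a causal edge or from an unobserved variable $U$. When a proxy $W$ of $U$ is available, the two explanations can sometimes be told apart. For categorical variables, Miao et al. (2018) observed that, under rank conditions, the absence of an edge forces $P(y|X)$ to be a linear combination of the rows of $P(W|X)$. Liu et al. (2024) applied this idea to continuous variables by discretization. They use $l$ bins for $W$ and $l+r$ bins for $X$, and let $l$ grow to reduce the discretization error.

However, the statistical price of growing $l$ has remained unknown. The equation imposes only $r$ restrictions, which suggests that a residual of order $n^{-1/2}$ stays detectable as long as the design is well conditioned. On the other hand, the restrictions depend on an unknown table, whose estimation error in operator norm is about $\sqrt{l/n}$.

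In this paper, we show that the worst-case answer moves between these two rates, with an explicit exponent. It is governed by the largest entry of the coefficient vector. This entry can grow polynomially in $l$ even when the design has a fixed condition number and all bin probabilities are of order $1/l$. For example, if all canonical correlations are at least $1/3$, the optimal rate is $l^{1/4}/\sqrt n$.

For fixed $r$, bin probabilities at least $1/(2l)$, and canonical correlations at least $\sigma$, our contributions are the following:

1. We find the largest possible order of the coefficient vector, including the phase transition at $\sigma=1/\sqrt2$.
2. We construct causal models on which every test of the binned data loses this factor in power.
3. We give a test with finite-sample level that loses no more, provided that $n\gtrsim\sigma^{-2}l\log^4l$.

## 2 Related works

**Proxy-based testing.** Kuroki & Pearl (2014) and Miao et al. (2018) developed identification with proxies. The latter also proposed the residual test that Liu et al. (2024) apply after discretization. Wu et al. (2025) test the corresponding integral equation. They obtain nontrivial power against $n^{-1/2}$-local alternatives around a fixed law, with fixed alphabets in the discrete case. These works do not give minimax bounds in the number of bins. **In this paper**, we obtain matching bounds in $n$, $l$ and $\sigma$.

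**Inference with an unknown design.** Breunig & Chen (2024) derive minimax testing rates in instrumental regression under smoothness conditions. Kong & Valiant (2018) estimate a regression residual when the covariance is unknown. Our test uses a Neumann series with independent batches. This idea is related to higher-order bias correction (Robins et al., 2008) and to martingale decorrelation (Deshpande et al., 2018). **Here**, its purpose is to make the variance depend on the largest entry of the coefficient vector, without estimating that vector.

**Inverses of averaging operators.** Šneĭberg (1974) showed that invertibility persists under small moves in an interpolation scale, such as from $L^2$ to nearby $L^p$. It can fail at the endpoints (Tessera, 2011). Consider convolution with a measure of norm at most one whose Fourier transform has modulus at least $\sigma>1/\sqrt2$. Its inverse has norm at most $(2\sigma^2-1)^{-1}$ (see Nikolski, 1999). Our short argument for $\sigma>1/\sqrt2$ is the analogue of this bound. Testing a spectral inequality on signed powers of a function is the device of Matoušek (1997). **For conditional expectation operators**, we show that the threshold $1/\sqrt2$ is exact, and we find the exact growth at and below it.

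## 3 Preliminary

**Problem setup.** We observe $n$ independent copies of the discretized variables $X\in[l+r]$, $W\in[l]$ and $Y\in\{0,1\}$. Their law, including its marginals, is unknown. The causal null hypothesis $\mathbb H_0$ states that there is a latent $U\in[l]$ such that

$$X\perp W\mid U,\qquad X\perp Y\mid U,\qquad P(W|U)\text{ is invertible}.$$

This is the setting of Liu et al. (2024) with zero discretization error. Rem. 4.9 treats nonzero errors.

**Notations.** We write $q(x)=P(Y=1|X=x)$ and $Qf(x)=\mathbb E[f(W)|X=x]$. For functions, $\|\cdot\|$ is the $L^2$ norm under the relevant marginal, and $\|\cdot\|_\infty$ is the largest absolute value. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The *normalized matrix* of a table has entries $p(x,w)/\sqrt{p(x)p(w)}$. Its singular values are the canonical correlations.

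**The procedure of Liu et al. (2024).** Under $\mathbb H_0$, some $f$ satisfies $\mathbb E[f(W)|U]=\mathbb E[Y|U]$, and hence $q=Qf$. Their statistic is a weighted empirical version of $n\Delta^2$, where

$$\Delta:=\min_f\|q-Qf\|.$$

They compare it with a $\chi^2_r$ quantile. We call $\Delta$ the *residual* and the minimizer $h$ the *coefficient vector*.

*Remark 3.1.* The residual bounds the strength of the edge from below. If $X\perp W|U$ and $P(W|U)$ is invertible, the same choice of $f$ and Jensen's inequality give $\Delta\le\|\mathbb E[Y|X,U]-\mathbb E[Y|U]\|$.

## 4 Methodology

In Sect. 4.1, we bound the coefficient vector. In Sect. 4.2, we show that this bound is attained and that it limits every test. In Sect. 4.3, we give a matching test. All proofs are in the appendix.

### 4.1 The coefficient vector under quantitative completeness

Liu et al. (2024) use completeness to choose bins for which $P(W|X)$ has full row rank. We make this requirement quantitative.

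**Assumption 4.1.** Every level of $X$ and of $W$ has probability at least $1/(2l)$. Moreover, $\|Qf\|\ge\sigma\|f\|$ for all $f$, where $\sigma\in(0,1]$.

The second condition says that all $l$ canonical correlations are at least $\sigma$. It gives $\|h\|\le1/\sigma$, and hence $\|h\|_\infty\le\sqrt{2l}/\sigma$. To state the sharp bound, for $\sigma<1/\sqrt2$ define $\gamma=\gamma(\sigma)\in(0,1)$ by

$$\frac{\sigma}{\sqrt{1-\sigma^2}}=\max_{t>0}\frac{\sinh((1-\gamma)t)}{\cosh t},\tag{1}$$

and set

$$B=B(l,\sigma):=\begin{cases}\sigma^{-1}l^{\gamma/2},&\sigma<1/\sqrt2,\\ \log l/\log\log l,&\sigma=1/\sqrt2,\\ 1,&\sigma>1/\sqrt2.\end{cases}$$

The exponent decreases continuously from $1$ to $0$, and $\gamma(1/3)=1/2$. As $\sigma\to0$, we have $1-\gamma\sim\sigma/\lambda_*$, where $\lambda_*=\max_t t/\cosh t\approx0.6627$ is the Laplace limit.

**Convention on constants.** Fix $r\ge1$, $\alpha\in(0,1/2)$ and $\delta>0$. Throughout, either $\sigma=1/\sqrt2$ or $|\sigma-1/\sqrt2|\ge\delta$. Subject to this, $\sigma$ may depend on $l$ and $n$, and may tend to zero. The positive constants $c,C,C_1,C_2,l_0$ depend only on $(r,\alpha,\delta)$, and we assume $l\ge l_0$.

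**Theorem 4.2.** *Under Asm. 4.1, for any number of levels of $X$,*

$$\|h\|_\infty\le C\left(B+\sigma^{-1}\Delta\sqrt l\,\log^2l\right).$$

*If $\Delta=0$ and $\sigma<1/\sqrt2$, then also $P(|h(W)|\ge t)\le C(\sigma t)^{-2/\gamma}$ for all $t>0$.*

*Remark 4.3.* Since $q$ is bounded, large values of $h(W)$ must nearly cancel given $X$. We apply Asm. 4.1 to a truncated signed power $|h|^{1/\gamma}\operatorname{sgn}h$. Eq. (1) measures exactly how much of the cancellation this transformation can undo.

### 4.2 Lower bound analysis

An additive noise model shows where the exponent comes from.

**Example 4.4 (Geometric confounder).** Let $R>1$ and $\beta=R^\gamma$. Take $P(U=j)\propto R^{-2j}$ and $W=U-N$, where $N$ is an independent Bernoulli variable with mean $\beta/(1+\beta)$. The function $(-\beta)^w$ has conditional mean zero given $U$. At a level of probability $1/l$, its size is of order $l^{\gamma/2}$. Away from the ends, the normalized matrix is bidiagonal, and its two entries differ by

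$$\frac{R-\beta}{\sqrt{(1+\beta)(R^2+\beta)}}.$$

The maximum of this difference over $R$ is exactly $\sigma$.

We modify the two ends of this chain to gain a further factor $1/\sigma$. We then subdivide its large bins, which gives the following models.

**Proposition 4.5.** *Let $\sigma\le1/\sqrt2$. There is a law of $(U,W,Y)$ on $[l]\times[l]\times\{0,1\}$, with $Y\perp W|U$, such that:*

1. *The pair $(U,W)$ satisfies Asm. 4.1, and all its bin probabilities are at most $C/l$.*
2. *The solution of $\mathbb E[h(W)|U]=\mathbb E[Y|U]$ satisfies $\|h\|_\infty\ge cB$.*
3. *Some level $u_*$ has $P(U=u_*)\ge(r+1)/l$ and $\operatorname{Var}(h(W)|U=u_*)\ge c\|h\|_\infty^2$.*

Thus Thm. 4.2 is sharp under the null. By the third property, a small change in one row of the table produces a large residual.

Define the *detection boundary* $\epsilon^*(n,l,\sigma)$ as the infimum of those $\epsilon$ for which some test has type I error at most $\alpha$ under $\mathbb H_0$ and type II error at most $\alpha$ whenever $\Delta\ge\epsilon$. Both requirements range over all laws that satisfy Asm. 4.1.

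**Theorem 4.6.** *For every $n\ge1$,*

$$\epsilon^*(n,l,\sigma)\ge cB\min\{n^{-1/2},\ \sigma l^{-1/2}\}.$$

*The bound is witnessed by two laws with the same marginals and with all bin probabilities at most $C/l$. Under the null law, $X$, $Y$ and $W$ are mutually independent given $U$.*

The null law therefore obeys the confounding diagram of Liu et al. (2024).

### 4.3 Hypothesis test

We estimate the $r$ restrictions on a pilot sample. Each later batch corrects the error left by the previous one. Below, $e_i$ denotes a standard basis vector.

**Algorithm 1** (Computing the statistic).

1. Let $K=\lceil\log_2l\rceil$. Form two pilot samples and batch $0$, each of size $\lfloor n/4\rfloor$. Form batches $1,\dots,K-1$, each of size $\lfloor n/(4K)\rfloor$. All these samples are disjoint.
2. Compute the marginal frequencies $\hat p$ on the first pilot. Set $\mathbf a(x)=e_x/\sqrt{\hat p(x)}$ and $\mathbf b(w)=e_w/\sqrt{\hat p(w)}$.
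3. Let $\hat M$ be the average of $\mathbf a(X)\mathbf b(W)^\top$ on the second pilot. Set $J=\hat M(\hat M^\top\hat M)^{-1}$. Let the $r$ columns of $\Gamma_0$ be an orthonormal basis of $\ker\hat M^\top$.
4. For $k=0,\dots,K-1$, let $M_k$ and $v_k$ be the averages of $\mathbf a(X)\mathbf b(W)^\top$ and $\mathbf a(X)Y$ on batch $k$. Set $\Gamma_{k+1}=-J(M_k-\hat M)^\top\Gamma_k$.
5. Output $S=\sum_{k<K}\Gamma_k^\top v_k$. If a pilot frequency is zero or $\hat M$ is rank deficient, output $S=0$.

**Theorem 4.7.** *Suppose that Asm. 4.1 holds and $n\ge C_1\sigma^{-2}l\log^4l$. With probability at least $1-\alpha$,*

$$\frac\Delta4-\frac{C_2B}{\sqrt n}\le\|S\|\le2\Delta+\frac{C_2B}{\sqrt n}.$$

*Hence the test that rejects when $\|S\|>(C_2+2)B/\sqrt n$ has type I error at most $\alpha$ whenever $\Delta\le B/\sqrt n$. Its power is at least $1-\alpha$ whenever $\Delta\ge(8C_2+9)B/\sqrt n$.*

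Combining Thm. 4.6 and Thm. 4.7 gives our main result.

**Theorem 4.8.** *Under the convention of Sect. 4.1, if $n\ge C_1\sigma^{-2}l\log^4l$, then*

$$c\,\frac{B(l,\sigma)}{\sqrt n}\le\epsilon^*(n,l,\sigma)\le C\,\frac{B(l,\sigma)}{\sqrt n}.$$

In this range and for fixed $\sigma$, the rate $n^{-1/2}$ survives as $l\to\infty$ if and only if $\sigma>1/\sqrt2$. At the other extreme, $\sigma\le1/\log l$ gives the rate $\sigma^{-1}\sqrt{l/n}$. The full factor $\sqrt l$ is then unavoidable, even for a single restriction.

*Remark 4.9 (Discretization error).* Liu et al. (2024) introduce errors $E_y,E_w$ caused by replacing $U$ with a discretized $\tilde U$. Their level argument multiplies $E_w$ by the coefficient vector, which it does not bound. Thm. 4.2 supplies a bound. Suppose that $(\tilde U,W)$ also satisfies Asm. 4.1, and that $|E_y(x)|,\|E_w(x)\|_1\le\varepsilon$ for all $x$. Let $f$ solve $\mathbb E[f(W)|\tilde U]=\mathbb E[Y|\tilde U]$. Then $q-Qf=E_y-f^\top E_w$, so $\Delta\le CB\varepsilon$. Our test therefore keeps its level when $\varepsilon\le c/\sqrt n$.

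## 5 Conclusions and Discussions

Under Asm. 4.1, we determined the best worst-case power of any test of the discretized proxy equation. A fixed number of restrictions and a bounded condition number do not ensure that refinement is free. Below the threshold $1/\sqrt2$, refinement costs the power of $l$ given by Eq. (1).

**Limitations and future work.** The bounds are only shown to match for $n\gtrsim\sigma^{-2}l\log^4l$. The critical value requires $\sigma$ and is calibrated to the worst case. Our class imposes no smoothness across bins, and smaller smooth classes may allow better rates. The hard instances have bin probabilities within constant factors of each other. We do not know the exponent for exactly equal probabilities.

# Appendix

## A Notations & elementary facts

We write $H=\|h\|_\infty$. For $\sigma<1/\sqrt2$, we put

$$\theta=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad p=\frac2\gamma,\qquad\kappa=\frac p2-1.$$

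**The exponent.** For $\nu\in(0,1)$, let $g(\nu)=\max_{t>0}\sinh(\nu t)/\cosh t$. This function is strictly increasing and convex, hence continuous. It satisfies $g(\nu)\le\nu$ and tends to $1$ as $\nu\to1$. So Eq. (1) has a unique solution, and $2<p\le C$.

Taking $t=1$ in Eq. (1) gives $1-\gamma\le\theta\cosh1$. Therefore

$$1-\gamma\le3\sigma,\qquad\kappa\le\tfrac32p\sigma.\tag{2}$$

With $\nu=1-\gamma$, the maximizer $t_\sigma$ solves $\nu^{-1}\tanh(\nu t)\tanh t=1$. The left side is at most $t$, increases in $t$, and decreases in $\nu$. Since $\nu$ is bounded away from $1$,

$$1\le t_\sigma\le C.\tag{3}$$

This also gives $g(\nu)/\nu\to\lambda_*$ as $\nu\to0$. Finally, $g(1/2)=\max_s s/(1+2s^2)=1/\sqrt8$, so $\gamma(1/3)=1/2$.

**Two-point reduction.** A finitely supported law with mean $m$ is a mixture of laws with mean $m$ that each use at most two of its support points. Indeed, these are the extreme points of a simplex cut by one linear equation.

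## B The coefficient vector

### B.1 A scalar inequality

**Lemma B.1.** *Let $\sigma<1/\sqrt2$ and $\phi(z)=z\min(|z|,1)^\kappa$. Every finitely supported $Z$ with mean zero satisfies*

$$(\mathbb E\phi(Z))^2+\sigma^2P(|Z|\ge4)\le\sigma^2\,\mathbb E\phi(Z)^2.$$

*Proof.* The left side is convex in the law and the right side is linear. The case $Z=0$ is trivial. By the two-point reduction and symmetry, we may assume $Z\in\{s,-t\}$ with $s\ge t>0$. The ratio of the mean of $\phi(Z)$ to its standard deviation is

$$\varrho(s,t)=\frac{t\phi(s)-s\phi(t)}{\sqrt{st}\,(\phi(s)+\phi(t))}\ge0.$$

If $s\le1$, write $s/t=e^{2\gamma y}$. Then $\phi(s)/\phi(t)=e^{2y}$, and $\varrho=\sinh((1-\gamma)y)/\cosh y\le\theta$. If $t\ge1$, then $\varrho=0$. If $t<1<s$, then

$$\varrho(s,t)=\varrho(1,t)\,\frac{\sqrt s\,(1+\phi(t))}{s+\phi(t)}\le\theta\,\frac{2\sqrt s}{s+1}.$$

Thus $\varrho\le\theta<1$ always, and $\varrho\le4\theta/5$ when $s\ge4$. Now

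$$\sigma^2\mathbb E\phi^2-(\mathbb E\phi)^2=\sigma^2(1-\varrho^2/\theta^2)\operatorname{Var}\phi\ge0.$$

This settles the case $s<4$. For $s\ge4$, use $1-\varrho^2/\theta^2\ge9/25$ and $\operatorname{Var}\phi\ge\frac12\mathbb E\phi^2\ge8P(|Z|\ge4)$. ∎

### B.2 Proof of Thm. 4.2: Below the threshold

The proof has two parts. In **part I**, we prove a weak-type inequality. In **part II**, we use the boundedness of $q$. Put

$$Z=h(W)-Qh(X),\qquad\mu=|Qh(X)|/\sigma,\qquad A=|h(W)|+\mu,$$

$$N=\sup_{t>0}t\,P(A\ge t)^{1/p},\qquad I=\mathbb E[\mu^{1/2}A^{p-1/2}].$$

Note that $|Z|\le A$, $\mu\le A$ and $N<\infty$. A bar denotes conditional expectation given $X$.

**Part I.** We show that $N^p\le CI$. For $\tau>0$, let

$$\phi_\tau(z)=z\min(|z|,\tau)^\kappa,\qquad G=\phi_\tau(Z),\qquad D=\phi_\tau(h(W))-G.$$

Applying Lem. B.1 to $Z/\tau$ given $X$ yields

$$\sigma^2\tau^pP(|Z|\ge4\tau)\le\sigma^2\mathbb EG^2-\mathbb E\bar G^2.$$

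Applying Asm. 4.1 to $\phi_\tau\circ h$ yields $\sigma^2\mathbb E(G+D)^2\le\mathbb E(\bar G+\bar D)^2$. Together,

$$\sigma^2\tau^pP(|Z|\ge4\tau)\le2\mathbb E|\bar G\bar D|+\mathbb ED^2+2\sigma^2\mathbb E|GD|.\tag{4}$$

Since $|\phi_\tau'(z)|\le\frac p2|z|^\kappa$ almost everywhere,

$$|D|\le\tfrac p2\sigma\mu A^\kappa,\qquad|G|\le A^{1+\kappa}.$$

So the last two terms of Eq. (4) are at most $\frac14p^2\sigma^2I$ and $p\sigma^3I$.

For the first term, we may restrict to $\mu>0$, because $D=0$ otherwise. As $\bar Z=0$,

$$\bar G=\mathbb E\big[Z\{\min(|Z|,\tau)^\kappa-\min(\mu,\tau)^\kappa\}\,\big|\,X\big].$$

The term in braces is at most $\kappa A^\kappa|\log(|Z|/\mu)|$ in absolute value. Moreover, $|Z||\log(|Z|/\mu)|\le A^{3/2}\mu^{-1/2}$. To see this, use $y|\log y|\le1$ for $y\le1$ and $\log y\le\sqrt y$ for $y\ge1$. Hence

$$|\bar G\bar D|\le\tfrac p2\kappa\sigma\mu^{1/2}\,\mathbb E[A^{\kappa+3/2}|X]\,\mathbb E[A^\kappa|X]\le\tfrac p2\kappa\sigma\mu^{1/2}\,\mathbb E[A^{p-1/2}|X].$$

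The last step is Jensen's inequality, with $2\kappa+3/2=p-1/2$.

Using Eq. (2), we conclude that $\tau^pP(|Z|\ge4\tau)\le3p^2I$. Also, $\tau^pP(\mu\ge\tau)\le\mathbb E\mu^p\le I$. Since $A\le|Z|+2\mu$, we obtain $N^p\le6^p(3p^2+1)I$.

**Part II.** Let $e=|q-Qh|$ and $\pi=1/(2l)$. Then $\sigma\mu\le1+e(X)$, $\|e\|=\Delta$ and $\|e\|_\infty\le\Delta/\sqrt\pi$. The decreasing rearrangements on $(0,1)$ therefore satisfy

$$A^*(t)\le Nt^{-1/p},\qquad e^*(t)\le\Delta/\sqrt{\max(t,\pi)}.$$

The rearrangement inequality $\mathbb E[F_1F_2]\le\int_0^1F_1^*F_2^*$, valid for nonnegative variables, gives

$$I\le\frac{N^{p-1/2}}{\sqrt\sigma}\int_0^1\big(1+\sqrt{e^*(t)}\big)\,t^{\frac1{2p}-1}dt\le\frac{N^{p-1/2}}{\sqrt\sigma}\Big\{2p+\sqrt\Delta\,\pi^{\frac1{2p}-\frac14}\Big(2p+\log\frac1\pi\Big)\Big\}.$$

Here we split the integral at $\pi$ and used $p\ge2$. By part I,

$$N\le C\sigma^{-1}\big(1+\Delta\,\pi^{1/p-1/2}\log^2l\big).$$

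For $\Delta=0$, this is the tail bound. In general, $P(A\ge H)\ge\pi$, so $H\le N\pi^{-1/p}$. This is the first claim. ∎

### B.3 Proof of Thm. 4.2: At and above the threshold

We have $\|Qh\|_\infty\le1+\Delta\sqrt{2l}$. By scaling, it suffices to show that $\|Qh\|_\infty\le1$ implies $H\le CB$, for an arbitrary function $h$.

**The case $\sigma>1/\sqrt2$.** By symmetry, let $h(w_*)=H>0$. Put $a(x)=P(W=w_*|X=x)$. Then $1\ge Qh(x)\ge(2a(x)-1)H$. Applying Asm. 4.1 to the indicator of $w_*$ gives

$$\sigma^2P(W=w_*)\le\mathbb Ea(X)^2\le\Big(\frac12+\frac1{2H}\Big)P(W=w_*).$$

Thus $H\le(2\sigma^2-1)^{-1}$.

**The case $\sigma=1/\sqrt2$.** Let $\lambda\ge1$, $s_0=8e^{3\lambda}$ and $\phi(z)=\operatorname{sgn}(z)e^{\lambda|z|}$. Suppose that $H>s_0$. We claim that every finitely supported $Z\in[-H,H]$ with mean $m\in[-1,1]$ satisfies

$$\mathbb E\phi(Z)^2-2(\mathbb E\phi(Z))^2\ge\frac{e^{2\lambda H}}{2H}P(|Z|=H)-4e^{2\lambda s_0}.\tag{5}$$

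The left side is concave in the law, so we may assume at most two support points. The claim is clear if these lie in $[-s_0,s_0]$. Otherwise, by symmetry, they are $s>s_0$ and $-t$, with $-1\le t\le s$. Let $a=P(Z=s)=(t+m)/(s+t)$.

If $t\le2$, then $a\le1/8$ and $(\mathbb E\phi)^2\le2a^2e^{2\lambda s}+2e^{4\lambda}$. The left side of Eq. (5) is then at least $\frac a2e^{2\lambda s}-4e^{4\lambda}$, which suffices.

If $t>2$, put $d=s-t$ and $y=e^{-\lambda d}$. The left side equals $e^{2\lambda s}F$, where

$$F=(1-2a)\{a-(1-a)y^2\}+4a(1-a)y,\qquad1-2a=\frac{d-2m}{s+t}.$$

- If $d>3$, then $1-2a\ge1/(2s)$ and $4a\ge4/(4+d)\ge y$. Hence $F\ge a(1-2a)\ge a/(2s)$. In this case $P(|Z|=H)=a\mathbf 1\{s=H\}$.
- If $d\le3$, then $|1-2a|\le5/s$ and $4a(1-a)\ge3/4$. Hence $F\ge\frac34e^{-3\lambda}-5/s\ge1/s$.

This proves Eq. (5). Apply it to $h(W)$ given $X$, and average over $X$. By Asm. 4.1, the averaged left side is at most zero. Therefore $e^{2\lambda H}/H\le16l\,e^{2\lambda s_0}$. Since $H\le e^{\lambda H}$,

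$$H\le16e^{3\lambda}+\lambda^{-1}\log(16l).$$

This also holds when $H\le s_0$. Taking $\lambda=\frac14\log\log l$ completes the proof. ∎

## C Lower bound analysis

### C.1 Proof of Prop. 4.5: Extremal models

In **parts I and II**, we construct square tables of total mass at most $1/2$. In **part III**, we turn them into laws with $l$ bins. Rows are levels of $U$ and columns are levels of $W$. The variable $Y$ is drawn independently of $W$ given $U$.

**Part I: $\sigma<1/\sqrt2$.** Let $R=e^{2t_\sigma}$ and $\beta=R^\gamma$. By Eq. (3), $e^2\le R\le C$. On $\{0,\dots,L\}^2$, put the masses

$$\omega_{jj}=\frac{2(r+1)}lR^{2(L-j)}\quad(0\le j\le L),\qquad\omega_{j,j-1}=\beta\omega_{jj}\quad(1\le j\le L).$$

Take the largest $L$ for which the total mass is at most $1/2$. Then $L\ge1$ and $R^{2L}\ge cl$.

The normalized matrix $M$ is bidiagonal. Its inner diagonal entries equal $b_1$, its two end diagonal entries are at least $b_1$, and its subdiagonal entries equal $b_2$, where

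$$b_1=\frac R{\sqrt{(1+\beta)(R^2+\beta)}}\ge c,\qquad b_2=\frac\beta Rb_1.$$

We have $(1+\beta)(R^2+\beta)=(R-\beta)^2+\beta(R+1)^2$. By Eq. (1), $(R-\beta)/\{\sqrt\beta(R+1)\}=\theta$. Hence

$$b_1-b_2=\theta/\sqrt{1+\theta^2}=\sigma.$$

By the triangle inequality, all singular values of $M$ are at least $\sigma$.

Next, give each level a sign. For $s,s'\in\{\pm1\}$, the cell $((i,s),(j,s'))$ receives mass $\omega_{ij}(1+c_{ij}ss')/4$. We set $c_{ij}=1$, except that

$$c_{jj}=\frac{\sqrt{\sigma b_1}}{M_{jj}}\le\sqrt{\sigma/b_1}<1\qquad\text{for }j\in\{0,L\}.$$

The new normalized matrix acts as $M$ on vectors that are even in the sign. On odd vectors it acts as $M'=(c_{ij}M_{ij})$, and

$$\|M'f\|^2=\sigma b_1f_0^2+\sum_{j=1}^{L-1}(b_1f_j+b_2f_{j-1})^2+\big(\sqrt{\sigma b_1}f_L+b_2f_{L-1}\big)^2.$$

Apply the identity

$$(b_1x+b_2y)^2=\sigma(b_1x^2-b_2y^2)+b_1b_2(x+y)^2$$

to each square, with $x=\sqrt{\sigma/b_1}\,f_L$ in the last one. Dropping the terms $b_1b_2(x+y)^2$ gives $\|M'f\|^2\ge\sigma^2\|f\|^2$. So all singular values of the signed table are at least $\sigma$. Its normalized diagonal entries are $M_{jj}(1+c_{jj})/2\ge\sqrt{\sigma b_1}\ge\sigma$.

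Set $\mathbb E[Y|U=(0,s)]=\frac12+\frac s4$, and $\mathbb E[Y|U]=\frac12$ elsewhere. The coefficient vector is $h(j,s)=\frac12+sh_j$, where

$$c_{00}h_0=\tfrac14,\qquad c_{jj}h_j+\beta h_{j-1}=0\quad(1\le j\le L).$$

The values $|h_j|$ increase from $|h_0|\ge1/4$, and

$$|h_L|=\frac{\beta^L}{4c_{00}c_{LL}}\ge\frac{b_1}{4\sigma}(R^{2L})^{\gamma/2}\ge cB.$$

In row $(L,+1)$, the conditional variance of $h$ is at least $h_L^2/(1+\beta)\ge cH^2$.

**Part II: $\sigma=1/\sqrt2$.** Let $a_j=(j+1)/(2j+1)$ and $R=16L+8$. For $0\le j\le L$, give row $j$ the mass $2(r+1)R^{2(L-j)}/l$. Put a fraction $a_j$ of it in column $j$ and the rest in column $j-1$. Take the largest $L$ with total mass at most $1/2$. Then $L\ge c\log l/\log\log l$.

The normalized diagonal entries are at least $\sqrt{a_L/(1+R^{-2})}\ge\sqrt{a_L}-1/R$. The subdiagonal entries are at most $1/R$. Since $a_L-\frac12=1/(4L+2)$, we have $\sqrt{a_L}-1/\sqrt2\ge2/R$. So all singular values and all diagonal entries are at least $1/\sqrt2$.

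Set $\mathbb E[Y|U=j]=\frac12+\frac14(-1)^j$. Because $a_j(j+1)-(1-a_j)j=1$, the coefficient vector is

$$h(j)=\tfrac12+\tfrac14(-1)^j(j+1).$$

Hence $H\ge cB$. In row $L$, the conditional variance is $L(L+1)/16\ge cH^2$.

**Part III.** In both tables, row $i$ and column $i$ have masses at least $(r+1)/l$, and these two masses are within a factor $C$ of each other. Let $m_i$ be the smaller one. Split both the row and the column into $\lfloor lm_i/(r+1)\rfloor$ equal parts. Spread each diagonal cell evenly along the diagonal of its new block. Spread each other cell evenly over its whole block. The new rows inherit their value of $\mathbb E[Y|U]$.

On vectors that are constant within blocks, the normalized matrix acts as before. On vectors that are supported in block $i$ and sum to zero, it multiplies by the old $i$th diagonal entry. So all singular values remain at least $\sigma$. The values of $h$ and its conditional laws are unchanged.

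Every new bin has mass in $[(r+1)/l,\,C/l]$, and there are at most $l/4$ of them on each side. Add equally likely levels on which $W=U$ and $\mathbb E[Y|U]=\frac12$, until there are $l$ levels and the total mass is one. Each added level has mass in $[1/(2l),\,2/l]$. All three properties follow. ∎

### C.2 Proof of Thm. 4.6: Two indistinguishable laws

Suppose first that $\sigma\le1/\sqrt2$, and take the law in Prop. 4.5. Obtain $X$ from $U$ by splitting $u_*$ into $r+1$ equally likely copies, independently of everything else. The resulting law $P_0$ satisfies Asm. 4.1 and $\mathbb H_0$. Moreover, $X,Y,W$ are mutually independent given $U$.

Let

$$V=\operatorname{Var}(h(W)|u_*),\qquad\psi=\frac{h-\mathbb E[h(W)|u_*]}{2H},\qquad0<\zeta\le\sigma.$$

Note that $|\psi|\le1$. To define $P_1$, replace the conditional law of $W$ at two of the copies by $P(w|u_*)(1+\zeta\psi(w))$ and $P(w|u_*)(1-\zeta\psi(w))$, respectively. Keep the law of $(X,Y)$, and keep $Y\perp W|X$. The marginals do not change.

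Let $\pi'\ge2/l$ be the total probability of the two copies. Define

$$\ell(f)=\zeta\sqrt{\pi'}\;\mathbb E_0[\psi(W)f(W)\,|\,u_*].$$

If $Q_0,Q_1$ are the operators of the two laws, then

$$\|Q_1f\|^2=\|Q_0f\|^2+\ell(f)^2,\qquad\|q-Q_1f\|^2=\|Q_0(h-f)\|^2+\ell(f)^2.$$

The first identity shows that $P_1$ satisfies Asm. 4.1. By Cauchy–Schwarz, $|\ell(f)|\le\zeta\|f\|\le\|Q_0f\|$. So for every $f$,

$$|\ell(h)|\le\|Q_0(h-f)\|+|\ell(f)|\le\sqrt2\,\|q-Q_1f\|.$$

Direct computation gives

$$\chi^2:=\chi^2(P_1\|P_0)=\frac{\pi'\zeta^2V}{4H^2},\qquad\ell(h)^2=V\chi^2.$$

Therefore $\Delta(P_1)^2\ge V\chi^2/2\ge cB^2\chi^2$.

At $\zeta=\sigma$, we have $\chi^2\ge c\sigma^2/l$. For a sufficiently small constant $c'$, we can thus choose $\zeta$ so that $\chi^2=c'\min\{1/n,\sigma^2/l\}$. Then

$$\mathrm{TV}(P_0^n,P_1^n)\le\tfrac12\sqrt{e^{c'}-1}<1-2\alpha.$$

No test has both errors at most $\alpha$ on this pair, which proves the bound.

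For $\sigma>1/\sqrt2$, take $W=U$ and let $Y$ be an independent fair coin. Give $u_*$ the mass $(r+1)/l$, make the other levels equally likely, and split $u_*$ as above. Under $P_1$, set $q=\frac12\pm\zeta$ at two copies. Then $\Delta(P_1)^2=2\zeta^2/l$ and $\chi^2=8\zeta^2/l$. The choice $\zeta=c\min\{1,\sqrt{l/n}\}$ gives the claim. ∎

## D Hypothesis-testing procedure

### D.1 Proof of Thm. 4.7: Level and power

We use the following bound (Tropp, 2015, Cor. 6.2.1). Let $\bar F$ be the average of $m$ independent copies of a $d_1\times d_2$ matrix $F$. If $\|F\|\le\Lambda$ and $\|\mathbb EFF^\top\|,\|\mathbb EF^\top F\|\le v$, then

$$\mathbb E\|\bar F-\mathbb EF\|\le\sqrt{\frac{2v\log(d_1+d_2)}m}+\frac{2\Lambda\log(d_1+d_2)}{3m}.\tag{6}$$

In **part I**, we control the pilots. In **part II**, we decompose the statistic. The constants $C$ below do not depend on $C_1$.

**Part I.** By the Chernoff and union bounds, with probability at least $1-\alpha/4$ all frequencies in the first pilot are within a factor $2$ of the true probabilities. Condition on such a pilot, and let $M=\mathbb E[\mathbf a\mathbf b^\top]$. Then

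$$\|\mathbf a\|^2,\|\mathbf b\|^2\le4l,\qquad\|\mathbb E\mathbf a\mathbf a^\top\|,\|\mathbb E\mathbf b\mathbf b^\top\|\le2,\qquad\sigma_{\min}(M)\ge\sigma/2.$$

By Eq. (6) and Markov's inequality, $\|\hat M-M\|^2\le Cl\log l/n$ with probability at least $1-\alpha/4$. Condition on such a second pilot as well.

Let $n_k$ be the size of batch $k$. This batch is independent of $\Gamma_k$, so

$$\mathbb E\|(M_k-M)^\top\Gamma_k\|_F^2\le\frac{8l}{n_k}\,\mathbb E\|\Gamma_k\|_F^2.$$

Set $\eta^2=Cl\log l/(\sigma^2n)$, with $C$ large enough that

$$\|\hat M-M\|\le\frac{\sigma\eta}4,\qquad\mathbb E\|(M_k-\hat M)^\top\Gamma_k\|_F^2\le\Big(\frac{\sigma\eta}4\Big)^2\mathbb E\|\Gamma_k\|_F^2.\tag{7}$$

For large $C_1$, we have $\eta\le1/8$ and $K\eta^2\le1$. It follows that $\|J\|\le4/\sigma$ and $\mathbb E\|\Gamma_k\|_F^2\le r\eta^{2k}$.

**Part II.** We have $\hat M^\top\Gamma_0=0$ and $\hat M^\top J=I$. Induction on $k$ gives

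$$\sum_{i\le k}M_i^\top\Gamma_i=(M_k-\hat M)^\top\Gamma_k.$$

Let $\mathbf h$ have entries $\sqrt{\hat p(w)}\,h(w)$, so that $\|\mathbf h\|^2\le2/\sigma^2$. The vector $v_k-M_k\mathbf h$ is the batch average of $\mathbf a(X)(Y-h(W))$. Denote its mean by $\mathbf d$, and note that $\|\mathbf d\|\le\sqrt2\Delta$. Then

$$S=\Gamma_0^\top\mathbf d+\underbrace{\sum_{1\le k<K}\Gamma_k^\top\mathbf d}_{\xi_1}+\underbrace{\sum_{k<K}\Gamma_k^\top(v_k-M_k\mathbf h-\mathbf d)}_{\xi_2}+\underbrace{\Gamma_{K-1}^\top(M_{K-1}-\hat M)\mathbf h}_{\xi_3}.$$

*The leading term.* Every vector $\mathbf d-Mz$ has the form $\mathbb E[\mathbf a(X)(Y-f(W))]$ for some $f$. Its norm is therefore at least $\|q-Qf\|/\sqrt2\ge\Delta/\sqrt2$. Since $\hat MJ^\top$ is the orthogonal projection onto the range of $\hat M$,

$$\sqrt2\Delta\ge\|\Gamma_0^\top\mathbf d\|=\|\mathbf d-\hat MJ^\top\mathbf d\|\ge\|\mathbf d-MJ^\top\mathbf d\|-\eta\|\mathbf d\|\ge\Delta/2.$$

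*The error terms.* Minkowski's inequality gives $\mathbb E\|\xi_1\|^2\le C\eta^2\Delta^2$. The summands of $\xi_2$ are martingale differences, so

$$\mathbb E\|\xi_2\|^2\le2(1+H)^2\sum_{k<K}\frac{r\eta^{2k}}{n_k}\le\frac{C(1+H)^2}n.$$

By Eq. (7) and $4^K\ge l^2$,

$$\mathbb E\|\xi_3\|^2\le r\eta^{2K}\le\frac{4r\eta^2}{l^2}\le\frac C{\sigma^2n}\le\frac{CB^2}n.$$

Insert the bound on $H$ from Thm. 4.2, and use $n\ge C_1\sigma^{-2}l\log^4l$. This gives

$$\big(\mathbb E\|\xi_1+\xi_2+\xi_3\|^2\big)^{1/2}\le\frac{CB}{\sqrt n}+\frac{C\Delta}{\sqrt{C_1}}.$$

For large $C_1$ and $C_2$, Markov's inequality shows that $\|\xi_1+\xi_2+\xi_3\|\le C_2B/\sqrt n+\Delta/4$ with probability at least $1-\alpha/2$. Adding the failure probabilities of the two pilots proves the bounds on $\|S\|$. The statements on level and power follow by substitution. ∎
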